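# Uniqueness of the local non-global minimizer beyond symmetric quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-regularized subproblem with $p>2$ is known to have at most one local non-global minimizer. We extend this theorem to non-symmetric and to non-quadratic models. Call a solution of $A(x)+\sigma\|x\|^{p-2}x=0$ monotone if the Jacobian of the left-hand side has a positive semidefinite symmetric part there. For every affine map $A$, symmetric or not, at most one monotone solution fails to have the largest norm among all solutions. For a nonlinear $C^3$ map $A$ there are at most two monotone solutions, provided that the least eigenvalue of the symmetric part of $DA(0)$ is negative and simple and the nonlinearity is below a threshold independent of the dimension and of $A(0)$. Under the same eigenvalue assumption, sufficiently regularized high-order Taylor models therefore have at most one local non-global minimizer, whatever their gradient. For a cubic polynomial with quartic regularization we give an explicit sufficient eigenvalue gap, which is sharp up to absolute constants when the Hessian is not positive definite.

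**Keywords:** weighted regularization; local non-global minimizer; non-symmetric Jacobian; local monotonicity; tensor methods

**AMS Subject Classification:** 90C26; 90C46; 90C33

## 1. Introduction

A common way to globalize Newton's method is to add a power of the step length to the quadratic model [14]. Each iteration then solves

$$(p\text{-RS})\qquad \min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx+\tfrac{\sigma}{p}\|x\|^p,\qquad p>2,\ \sigma>0,$$

where $H$ is symmetric. Hsia, Sheu and Yuan [10] proved that a critical point $x$ is a global minimizer if and only if $H+\sigma\|x\|^{p-2}I\succeq0$. They also characterized the local non-global minimizers by a secular function and showed that there is at most one. Uniqueness had been proved for the trust region subproblem by Martínez [12] and for $p=4$ in [18].

Later work refined this picture. Wang and Xia [17] closed the gap between the necessary and the sufficient local conditions for the trust region subproblem. Wang, Song and Xia [16] showed that the local non-global minimum of ($p$-RS) is the second smallest critical value. Song, Xia and Liu [15] treated more general convex regularizers, obtaining uniqueness under a log-concavity assumption and counterexamples without it. Ai, Zhang and Yuan [1] treated a general quadratic constraint.

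All these results concern quadratic forms, and hence symmetric matrices. Two important classes of subproblems are left out. Regularized Newton methods for variational inequalities and min-max problems [11] have a non-symmetric $H$ and no objective function. Tensor methods [2] and high-order proximal methods [13] have a non-quadratic model. Both lead to the equation

$$F(x):=A(x)+\sigma\|x\|^{p-2}x=0,\qquad p>2,\ \sigma>0,\tag{1}$$

with a continuously differentiable map $A:\mathbb R^n\to\mathbb R^n$. We write

$$H=DA(0),\quad S=\tfrac12(H+H^T),\quad M(x)=\tfrac12\big(DF(x)+DF(x)^T\big),$$

$$\lambda(x)=\sigma\|x\|^{p-2},\qquad \kappa(x)=\sigma(p-2)\|x\|^{p-4}\quad(x\ne0),$$

and denote the eigenvalues of $S$ by $\alpha_1\le\dots\le\alpha_n$. A solution $x$ of (1) is called

- *monotone* if $M(x)\succeq0$;
- *maximal* if no solution has a larger norm;
- a *local Minty solution* if $F(y)^T(y-x)\ge0$ for all $y$ near $x$.

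The first notion is the infinitesimal form of local monotonicity; see, for example, [7]. When $F$ is a gradient, it is the second-order necessary condition and holds at every local minimizer. For ($p$-RS), the maximal solutions are exactly the global minimizers (Lemma 2.1). Our main results are the following.

**Theorem 1.1.** *Let $A(x)=Hx+c$, where $H$ is any real square matrix.*

*(a) At most one monotone solution of (1) is non-maximal.*

*(b) If such a solution exists, the maximal solution is unique.*

*(c) There are at most two monotone solutions, unless $\alpha_1=\alpha_2$ and every monotone solution is maximal with $\lambda(x)=-\alpha_1$.*

For symmetric $H$, part (a) gives the uniqueness theorem of [10, Theorem 3.3]. The proof in [10] uses the log-convexity of $\|(H+\lambda I)^{-1}c\|^2$, which fails without symmetry (Remark 1). We argue instead in the plane through three solutions. Reduction to a low-dimensional subspace is an old device for quadratic maps [3].

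**Theorem 1.2.** *Let $A(x)=Hx+c$, where $H$ is any real square matrix. For a non-maximal solution $x$ of (1), the following are equivalent:*

*(i) $x$ is a local Minty solution;*

*(ii) $M(x)\succ0$;*

*(iii) $x\ne0$, $\ -\alpha_2<\lambda(x)<-\alpha_1$, and $1+\kappa(x)\,x^T(S+\lambda(x)I)^{-1}x<0$.*

For symmetric $H$, condition (iii) is the condition of [10, Theorem 3.2] that the secular function have positive slope at its root.

**Theorem 1.3.** *For every $p>2$, $\gamma>0$ and $K\ge1$ there is $\varepsilon=\varepsilon(p,\gamma,K)>0$ with the following property in every dimension. Let $A$ be of class $C^3$, with*

$$\alpha_1<0,\qquad \alpha_2-\alpha_1\ge\gamma|\alpha_1|,\qquad \|H\|\le K|\alpha_1|.$$

*Put $R=(|\alpha_1|/\sigma)^{1/(p-2)}$, and assume that*

$$\|DA(x)-H\|\le\varepsilon\big(|\alpha_1|+\lambda(x)\big)\quad\text{for all }x,\tag{2}$$

$$\|D^jA(x)\|\le\varepsilon|\alpha_1|R^{1-j}\quad\text{for }j=2,3\text{ whenever }\lambda(x)\le6|\alpha_1|.\tag{3}$$

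*Then (1) has at most two monotone solutions.*

The map $A$ need not be a gradient, and nothing is assumed about $A(0)$. For gradients we obtain the following.

**Corollary 1.4.** *Let $p>2$, and let $f\in C^4(\mathbb R^n)$ satisfy $\|\nabla^2f(x)\|=O(1+\|x\|^{p-2})$. Suppose that the least eigenvalue of $\nabla^2f(0)$ is negative and simple. Then there is $\sigma_0$ such that, for all $\sigma\ge\sigma_0$ and all $c\in\mathbb R^n$, the function $f(x)+c^Tx+\frac\sigma p\|x\|^p$ has at most two local minimizers. At most one is non-global, and the Hessian there is positive definite.*

The growth condition holds for every polynomial of degree at most $p$, so regularized Taylor models of all orders are covered. The constant $\varepsilon$ comes from a compactness argument and is not explicit. For third-order models we can say more.

**Theorem 1.5.** *Let $n\ge2$, let $H$ be symmetric, and let $T$ be a symmetric trilinear form of norm $L$. Put*

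$$g(x)=c^Tx+\tfrac12x^THx+\tfrac16T[x,x,x]+\tfrac\sigma4\|x\|^4.\tag{4}$$

*If*

$$\alpha_2-\alpha_1>21L\sqrt{\max\{-\alpha_2,0\}/\sigma}+170L^2/\sigma,\tag{5}$$

*then, for every $c$, at most two critical points of $g$ have a positive semidefinite Hessian. There is at most one local non-global minimizer, and the Hessian there is positive definite.*

*Conversely, let $L>0$, $\alpha_1\le0$ and*

$$0<\alpha_2-\alpha_1\le\tfrac29L\sqrt{|\alpha_1|/\sigma}+\tfrac1{27}L^2/\sigma.\tag{6}$$

*Then some instance with $n=2$ and these values of $\alpha_1,\alpha_2,L,\sigma$ has at least two local non-global minimizers.*

The closest work on (4) and its higher-order analogues is by Cartis and Zhu. They give necessary and sufficient conditions for global optimality, which coincide for large $\sigma$ [4], and prove exactness of sum-of-squares relaxations for large $\sigma$ [5, 6]. In the non-convex case their general results require a nonzero gradient $c$, and the thresholds on $\sigma$ in [4, 5] grow without bound as the gradient tends to zero. Corollary 1.4 and Theorem 1.5 count local minimizers and are uniform in $c$. In particular, they cover the small gradients for which a second local minimizer appears.

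**Notation.** Norms of matrices and multilinear maps are the operator norms induced by the Euclidean norm. For $n=1$ we set $\alpha_2=+\infty$. We write $\rho(x)=\frac\sigma p\|x\|^p$, and $T[x]$ is the matrix of $T[x,\cdot,\cdot]$.

## 2. Characterization of the maximal solutions

In Sections 2 and 3 we take $A(x)=Hx+c$. Then $M(0)=S$ and

$$M(x)=S+\lambda(x)I+\kappa(x)xx^T\qquad(x\neq0).$$

Since $F(x)^Tx>0$ for large $\|x\|$, Brouwer's theorem gives a solution, and the solution set is compact. Hence maximal solutions exist. The next identity is familiar in the symmetric case [8, 16].

**Lemma 2.1.** *Any two solutions $x,y$ satisfy*

$$(H+\lambda(x)I)(y-x)=-\big(\lambda(y)-\lambda(x)\big)y.\tag{7}$$

*If $S+\lambda(x)I\succeq0$, then $x$ is maximal. If $H$ is symmetric, the maximal solutions are exactly the global minimizers of ($p$-RS).*

*Proof.* Subtracting $F(x)=0$ from $F(y)=0$ gives (7). If $\|y\|>\|x\|$, then $y^T(y-x)>0$, so (7) shows that $S+\lambda(x)I$ is negative on $y-x$.

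Let $H$ be symmetric. By [10, Theorem 2.2], a solution is a global minimizer if and only if $H+\lambda(x)I\succeq0$. Global minimizers are therefore maximal. They exist, and the criterion depends only on $\|x\|$, so every maximal solution is one. ∎

**Theorem 2.2.** *Let $x^*$ be maximal and $\lambda^*=\lambda(x^*)$. The maximal solutions are the points of $x^*+\ker(H+\lambda^*I)$ of norm $\|x^*\|$. If three of them are monotone, then $\alpha_1=\alpha_2=-\lambda^*$.*

*Proof.* The first assertion follows from (7). Let $x_1,x_2,x_3$ be distinct, maximal and monotone. They lie on a sphere, so their affine hull is a plane $o+\Pi$, where $o\perp\Pi$. Moreover $\Pi\subset\ker(H+\lambda^*I)$.

Put $B=S+\lambda^*I$, and choose $0\neq t_j\in\Pi$ orthogonal to $x_j$. Then $t_j^TM(x_j)t_j=0$, and semidefiniteness gives $Bt_j=M(x_j)t_j=0$. The $t_j$ are tangent to a circle at three distinct points, so they span $\Pi$. Thus $B\Pi=0$.

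Since $x_1^T(x_1-o)>0$, any vector $w$ can be changed by an element of $\Pi$ into a vector $w'\perp x_1$. Then $w^TBw=w'^TM(x_1)w'\ge0$. Hence $B\succeq0$, and its kernel has dimension at least two. ∎

**Remark 1.** Without symmetry, a maximal solution need not be monotone. For $H=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}$ and $c=0$, the only solution is $0$, and $M(0)=-I$. For the same $H$ and $c\neq0$,

$$\|(H+\lambda I)^{-1}c\|^2=\frac{\|c\|^2}{(\lambda-1)^2+1},$$

which is not log-convex near $\lambda=1$.

## 3. Characterization of the monotone non-maximal solution

**Lemma 3.1.** *Let $x$ be a monotone solution and $y$ a solution with $\|y\|>\|x\|$. Then $x^T(y-x)<0$. In particular, $x\ne0$.*

*Proof.* Put $d=y-x$, $r=\|x\|$, $s=\|y\|$ and $\delta=\lambda(y)-\lambda(x)>0$. Note that $y^Td>0$. If $x=0$, then (7) gives $d^TM(x)d=-\delta y^Td<0$, which is impossible. So $x\ne0$, and

$$0\le d^TM(x)d=\kappa(x)(x^Td)^2-\delta\,y^Td.\tag{8}$$

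In particular $x^Td\neq0$. Suppose that $x^Td=r\tau$ with $\tau>0$. Then $\tau\le s-r$ and $\tau\le\|d\|$, so

$$y^Td=r\tau+\|d\|^2\ge\frac{s\tau^2}{s-r}.$$

Strict convexity of $t\mapsto t^{p-1}$ gives $s\lambda(y)-r\lambda(x)>(p-1)\lambda(x)(s-r)$. Equivalently,

$$\kappa(x)r^2=(p-2)\lambda(x)<\frac{s\delta}{s-r}.$$

These two estimates contradict (8). ∎

*Proof of Theorem 1.1.* Let $x,y,z$ be distinct solutions such that $x$ is monotone, $\|x\|\le\|y\|\le\|z\|$ and $\|x\|<\|z\|$. Define

$$\delta_1=\lambda(y)-\lambda(x),\quad\delta_2=\lambda(z)-\lambda(y),\quad a=x^T(x-y),\quad b=x^T(x-z).$$

Lemma 3.1 gives $b>0$. It also gives $a>0$ if $\|x\|<\|y\|$, and otherwise $a=\frac12\|x-y\|^2>0$.

The vector $u=b(y-x)-a(z-x)$ is orthogonal to $x$. By (7),

$$(H+\lambda(x)I)u=-\delta_1(by-az)+a\delta_2z.$$

Since $by-az=u+(b-a)x$, we obtain

$$0\le u^TM(x)u=-\delta_1\|u\|^2+a\delta_2\,z^Tu.\tag{9}$$

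*Part (b).* Suppose that $y$ and $z$ are both maximal. Then $\delta_2=0<\delta_1$, so $u=0$. Hence $y$ and $z$ lie on one ray from $x$. On such a ray the squared norm takes each value greater than $\|x\|^2$ only once. This gives $y=z$, a contradiction.

*Part (a).* Suppose that $x$ and $y$ are both monotone and non-maximal, and let $z$ be maximal. Then $\delta_2>0$. Put

$$a'=y^T(y-x)\ge a,\qquad e=y^T(y-z).$$

By Lemma 3.1, $e>0$.

Write the affine hull of the three points as $o+\Pi$ with $o\perp\Pi$. Let $X,Y,Z\in\Pi$ be $x-o$, $y-o$, $z-o$, and let $r\le s<t$ be their norms. The numbers $a,b,a',e$ do not change when $x,y,z$ are replaced by $X,Y,Z$. In particular $r>0$. If $\Pi$ were a line, then $a,b,e>0$ would force the three scalars $X,Y,Z$ to have pairwise opposite signs. So $\Pi$ is a plane.

Orient $\Pi$ so that $\Delta=\det(Y-X,Z-X)>0$, and let $J$ be the rotation by $\pi/2$. Put

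$$P=\det(X,Y),\qquad Q=\det(Y,Z),\qquad N=\det(X,Z).$$

Then

$$\Delta=P+Q-N,\qquad NY=QX+PZ.\tag{10}$$

For all $d_1,d_2,W\in\Pi$ we have $\det(d_1,d_2)JW=(W^Td_1)d_2-(W^Td_2)d_1$. It follows that

$$u=\Delta JX,\qquad v:=a'(z-y)-e(x-y)=\Delta JY.$$

Thus (9) becomes

$$\delta_1\Delta r^2\le a\delta_2N.\tag{11}$$

Next, $v\perp y$, and (7) gives $(H+\lambda(y)I)v=-e\delta_1x-a'\delta_2z$. Since $v^Tx=-\Delta P$ and $v^Tz=\Delta Q$, the inequality $v^TM(y)v\ge0$ becomes

$$a'\delta_2Q\le e\delta_1P.\tag{12}$$

By (11), $N\ge0$. If $Q\le0$, then (10) gives $P>N+|Q|$ and

$$Pt=\big\|NY+|Q|X\big\|\le(N+|Q|)s<Pt,$$

which is absurd. So $Q>0$. Now (12) gives $\delta_1>0$ and $P>0$, and (11) gives $N>0$. Multiplying (11) and (12), we get

$$\Delta r^2a'Q\le aeNP.\tag{13}$$

Let $\varphi,\psi\in(0,\pi)$ be the angles from $X$ to $Y$ and from $Y$ to $Z$. Then

$$P=rs\sin\varphi,\qquad Q=st\sin\psi,\qquad N=rt\sin(\varphi+\psi),$$

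$$a=r(r-s\cos\varphi),\qquad a'=s(s-r\cos\varphi),\qquad e=sE,$$

where $E=s-t\cos\psi>0$. Since $s-r\cos\varphi\ge r-s\cos\varphi>0$, inequality (13) implies

$$\Delta\sin\psi\le rE\sin\varphi\sin(\varphi+\psi).\tag{14}$$

On the other hand, (10) gives

$$\Delta=t\sin\psi\,(s-r\cos\varphi)+rE\sin\varphi.$$

Here $s-r\cos\varphi\ge r(1-\cos\varphi)$, and $t\sin^2\psi\ge E(1+\cos\psi)$ because $E\le t(1-\cos\psi)$. Therefore

$$\begin{aligned}\frac{\Delta\sin\psi}{rE}&\ge(1+\cos\psi)(1-\cos\varphi)+\sin\varphi\sin\psi\\&=\sin\varphi\sin(\varphi+\psi)+(1-\cos\varphi)\big(1-\cos(\varphi+\psi)\big).\end{aligned}$$

The last product is positive, since $P,N>0$. This contradicts (14).

*Part (c).* If some monotone solution is non-maximal, then (a) and (b) leave at most two monotone solutions. Otherwise Theorem 2.2 applies. ∎

We shall twice need the third derivative of the regularizer. For $x\ne0$ and $\|u\|=1$,

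$$D^3\rho(x)[u,u,w]=\kappa(x)\Big(x^Tw+2(x^Tu)(u^Tw)+(p-4)\frac{(x^Tu)^2\,x^Tw}{\|x\|^2}\Big).\tag{15}$$

Since $p>2$, it follows that

$$D^3\rho(x)[u,u,u]=0\iff x^Tu=0.\tag{16}$$

*Proof of Theorem 1.2.* Put $B=S+\lambda(x)I$. By Lemma 2.1, $B$ has a negative eigenvalue.

Assume (ii). Then $x\ne0$ by Lemma 3.1, and $B$ is positive definite on $x^\perp$. Hence $\alpha_2+\lambda(x)>0$ and $\det B<0$. The formula

$$\det M(x)=\det B\cdot\big(1+\kappa(x)x^TB^{-1}x\big)$$

now gives (iii). Conversely, under (iii) the matrix $M(x)\succeq B$ has at least $n-1$ positive eigenvalues and a positive determinant, so (ii) holds. Taylor's formula shows that (ii) implies (i).

Assume (i). Then $M(x)\succeq0$, so $x\ne0$. Suppose that $M(x)u=0$ for a unit vector $u$. The function $\phi(\tau)=u^TF(x+\tau u)$ satisfies $\phi(0)=\phi'(0)=0$ and $\tau\phi(\tau)\ge0$ near $0$. Hence $\phi''(0)=0$. By (16), $x^Tu=0$, and so $Bu=0$.

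Choose $w\perp u$ with $w^TBw<0$. Since $M(x)\succeq0$, we have $x^Tw\ne0$, and we may assume $x^Tw<0$. For small $\eta>0$, put

$$y=x+\eta w+\big(-2\eta x^Tw-\eta^2\|w\|^2\big)^{1/2}u.$$

Then $\|y\|=\|x\|$, and $y\to x$ as $\eta\to0$. But

$$F(y)^T(y-x)=(y-x)^TB(y-x)=\eta^2w^TBw<0,$$

contrary to (i). ∎

## 4. Application to non-quadratic models

If $M_1,M_2\succeq0$, two applications of the Cauchy–Schwarz inequality give

$$\big(u^T(M_2-M_1)w\big)^2\le\big(u^T(M_1+M_2)u\big)\big(w^T(M_1+M_2)w\big).\tag{17}$$

We apply this to the matrices $M$ at two monotone solutions. The last step of the next proof is a standard Lyapunov–Schmidt reduction [9].

*Proof of Theorem 1.3.* Replacing $A(x)$ by $A(Rx)/(|\alpha_1|R)$, we may assume that $\alpha_1=-1$ and $\sigma=R=1$. Suppose that no $\varepsilon$ works. Then there are maps $A_k$ satisfying the hypotheses with $\varepsilon_k\to0$ and $\varepsilon_k\le1/4$, each having three distinct monotone solutions. Define $F_k$ and $M_k$ accordingly.

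*Step 1: passage to an affine limit.* Restrict $A_k$ to the span of the three solutions and an eigenvector for $\alpha_1$, and project its values orthogonally onto that span. The three points remain monotone solutions. The least eigenvalue remains $-1$, the second cannot decrease, and the norm bounds persist. So we may assume that all $A_k$ act on one space of dimension at most four.

Let $x\neq y$ be solutions for $A_k$, and put $d=y-x$ and $\Lambda=\max\{\lambda(x),\lambda(y)\}$. Then

$$(\lambda(y)y-\lambda(x)x)^Td=\tfrac12(\lambda(x)+\lambda(y))\|d\|^2+\tfrac12(\lambda(y)-\lambda(x))(\|y\|^2-\|x\|^2)\ge\tfrac12\Lambda\|d\|^2.$$

By (2), $(A_k(y)-A_k(x))^Td\ge-(1+\frac14(1+\Lambda))\|d\|^2$. The two left-hand sides add up to zero, so $\Lambda\le5$. Thus the solutions are bounded, and by (2) so are the vectors $A_k(0)$.

Along a subsequence, $A_k$ converges in $C^3$ on $\{\lambda(x)\le6\}$ to an affine map $Hx+c$ with $\alpha_1=-1<\alpha_2$. We may also assume that the three solutions converge. Their limits are monotone solutions of the limit equation $F=0$, and are nonzero because $M(0)=S\not\succeq0$. Hence $F_k\to F$ in $C^3$ near each limit. By Theorem 1.1(c), two of the sequences, say $x_k$ and $y_k$, have the same limit $x$.

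*Step 2: all three sequences converge to $x$.* Write $\kappa=\kappa(x)$, $h_k=\|y_k-x_k\|$ and $u_k=(y_k-x_k)/h_k$. We may assume $u_k\to u$. Then $DF(x)u=0$, and so $M(x)u=0$ by semidefiniteness.

The function $\phi_k(\tau)=u_k^TF_k(x_k+\tau u_k)$ vanishes at $0$ and $h_k$, and its derivative is nonnegative at both points. The trapezoidal rule with remainder, applied to $\phi_k'$, gives

$$\phi_k'(0)+\phi_k'(h_k)=\tfrac16h_k^2\,\phi_k'''(\xi_k)\quad\text{for some }\xi_k\in[0,h_k].\tag{18}$$

Both terms on the left are therefore $O(h_k^2)$. Their difference, divided by $h_k$, tends to $D^3\rho(x)[u,u,u]$, which must be zero. By (16), $x^Tu=0$. A direct computation then gives $D^4\rho(x)[u,u,u,u]=3\kappa$, so the sum in (18), divided by $h_k^2$, tends to $\kappa/2$.

Apply (17) to $M_k(x_k)$, $M_k(y_k)$, $u_k$ and an arbitrary $w$, divide by $h_k^2$, and pass to the limit. By (15),

$$\kappa^2(x^Tw)^2\le\kappa\,w^TM(x)w.$$

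This says that $S+\lambda(x)I\succeq0$. This matrix annihilates $u$, so $\lambda(x)=1$ and $\ker(S+I)=\mathbb Ru$. By Lemma 2.1, $x$ is maximal.

From $DF(x)u=0$ and $x^Tu=0$ we have $(H+I)u=0$. Hence also $(H+I)^Tu=0$ and $u^Tc=0$. Consequently

$$u^TF(y)=(\lambda(y)-1)\,u^Ty\quad\text{for all }y.\tag{19}$$

Let $y$ be any monotone solution of $F=0$. If $\lambda(y)<1$, then (19) gives $u^Ty=0$, and so $u^TM(y)u=\lambda(y)-1<0$, which is impossible. Thus $\|y\|=\|x\|$ and $y-x\in\ker(H+I)\subset\ker(S+I)=\mathbb Ru$. Since $x\perp u$, this forces $y=x$.

*Step 3: reduction to one variable.* The matrix $H+I$ maps $u^\perp$ into itself. Its restriction $C$ has a positive definite symmetric part, and so does the restriction $C+\kappa xx^T$ of $DF(x)$.

By the implicit function theorem, for large $k$ the points $y$ in a fixed neighbourhood of $x$ with $F_k(y)\in\mathbb Ru$ form a curve

$$y_k(\tau)=x+\tau u+w_k(\tau),\qquad w_k(\tau)\perp u.$$

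These curves converge in $C^3$ to the corresponding curve $y(\tau)=x+\tau u+w(\tau)$ for $F$. Put $W_k(\tau)=u^TF_k(y_k(\tau))$. By (19), $W_k$ converges in $C^3$ to $W(\tau)=\tau(\lambda(y(\tau))-1)$.

Implicit differentiation and (15) give $w(0)=w'(0)=0$ and $(C+\kappa xx^T)w''(0)=-\kappa x$. Therefore

$$W'''(0)=3\kappa\big(1+x^Tw''(0)\big)=\frac{3\kappa}{1+\kappa x^TC^{-1}x}>0.$$

So for large $k$, the function $W_k'$ is strictly convex on a fixed interval around $0$. The three monotone solutions give zeros $\tau_1<\tau_2<\tau_3$ of $W_k$ in that interval. By Rolle's theorem and strict convexity, $W_k'(\tau_2)<0$.

However, $\zeta=y_k'(\tau_2)$ satisfies $u^T\zeta=1$ and $DF_k(y_k(\tau_2))\zeta=W_k'(\tau_2)u$. Hence

$$W_k'(\tau_2)=\zeta^TM_k(y_k(\tau_2))\zeta\ge0,$$

a contradiction. ∎

The next lemma turns a count that survives perturbation into a second-order condition.

**Lemma 4.1.** *Let $g\in C^2(\mathbb R^n)$ be coercive. Suppose that $g(x)-\frac\eta2\|x\|^2-b^Tx$ has at most two local minimizers for every $b$ and all sufficiently small $\eta\ge0$. Then $g$ has at most one local non-global minimizer, and $\nabla^2g$ is positive definite there.*

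*Proof.* A global minimizer $x^*$ exists, so there is at most one local non-global minimizer $x_0$. Both are strict, because there are only finitely many local minimizers. Choose disjoint closed balls $B_0$ and $B^*$ centred at $x_0$ and $x^*$, on which the centres are the unique minimizers. Let $r$ be the radius of $B_0$.

Suppose that $\nabla^2g(x_0)$ is singular. For $\eta>0$, put $g_\eta=g-\frac\eta2\|\cdot-x_0\|^2$. Let $b_\eta$ be a subgradient at $x_0$ of the convex envelope of $g_\eta$ on $B_0$. Then $x_0$ is a convex combination of minimizers of $g_\eta(x)-b_\eta^Tx$ over $B_0$. It is not itself such a minimizer, because $\nabla^2g_\eta(x_0)\not\succeq0$. So there are at least two of them.

The envelope lies between $g(x_0)-\frac\eta2r^2$ and $g$, so

$$g(x)\ge g(x_0)-\tfrac\eta2r^2+b_\eta^T(x-x_0)\qquad(x\in B_0).$$

Hence $b_\eta$ stays bounded as $\eta\to0$, and each of its limit points equals $\nabla g(x_0)=0$. Thus $g_\eta(x)-b_\eta^Tx$ converges uniformly to $g(x)$ on both balls, and for small $\eta$ its minimizers over either ball are interior. This gives three local minimizers, a contradiction. ∎

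*Proof of Corollary 1.4.* Let $\alpha_1$ be the least eigenvalue of $H=\nabla^2f(0)$. Consider the maps $A(x)=\nabla f(x)+c-\eta x$ with $0\le\eta\le|\alpha_1|$. One pair $\gamma,K$ serves for all of them; fix the corresponding $\varepsilon$.

Near the origin, (2) holds by continuity of $\nabla^2f$. Outside that neighbourhood, $\|\nabla^2f(x)-H\|\le C_0\|x\|^{p-2}$ for some constant $C_0$, so (2) holds once $\sigma\ge C_0/\varepsilon$. As $\sigma\to\infty$, the ball in (3) shrinks to the origin and the right-hand sides of (3) tend to infinity, uniformly in $\eta$. Hence (3) holds for large $\sigma$. The objective is also coercive for large $\sigma$, since $f(x)=O(1+\|x\|^p)$.

None of these thresholds depends on $c$. Now apply Theorem 1.3 and Lemma 4.1. ∎

### 4.1 An explicit condition for $p=4$

For the function (4), the Hessian is

$$M(x)=H+T[x]+\sigma\|x\|^2I+2\sigma xx^T.$$

Suppose that three distinct critical points satisfy $M\succeq0$. They are not collinear, since a univariate quartic with positive leading coefficient and three critical points has a negative second derivative at the middle one.

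Let the circle through them have centre $m$ and radius $\varrho$, and let it lie in the plane $m+\Pi$. Let $P$ be the orthogonal projector onto $\Pi$, and put

$$\mu=Pm,\qquad \bar R=(\|m\|^2+\varrho^2)^{1/2}.$$

On the circle, $\|m+\zeta\|^2=\bar R^2+2\mu^T\zeta$. The next two lemmas show that both $\alpha_2$ and $\alpha_1$ are close to $-\sigma\bar R^2$.

**Lemma 4.2.** *In this situation, $\sigma\|\mu\|\le\frac{\sqrt{10}}2L$ and $\alpha_2+\sigma\bar R^2\le L(\|m\|+8\varrho)$.*

*Proof.* Identify $\Pi$ with $\mathbb C$, and write

$$\tfrac12PT[\zeta]\zeta=q_1\zeta^2+q_0|\zeta|^2+q_2\bar\zeta^2.$$

Parseval's identity on the unit circle gives $|q_1|^2+|q_2|^2\le L^2/4$. Let $G$ be the restriction to $\Pi$ of $P(H+T[m]+\sigma\bar R^2I)+2\sigma\mu\mu^T$, and write $G\zeta=k_1\zeta+k_2\bar\zeta$. Expanding the gradient for $|\omega|=1$ gives

$$\Phi(\omega):=P\nabla g(m+\varrho\omega)=f_2\omega^2+\varrho k_1\omega+f_0+\varrho k_2\omega^{-1}+\varrho^2q_2\omega^{-2},$$

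where $f_2=\varrho^2(\sigma\bar\mu+q_1)$ and $f_0$ is a constant.

The three critical points are zeros $\omega_j=e^{i\theta_j}$ of $\Phi$, with $0\le\theta_1<\theta_2<\theta_3<2\pi$. Hence

$$\omega^2\Phi(\omega)=(f_2\omega-\nu)\prod_{j=1}^3(\omega-\omega_j),\qquad|\nu|=\varrho^2|q_2|.\tag{20}$$

We claim that $|f_2|\le3|\nu|$. With $\Theta=(\theta_1+\theta_2+\theta_3)/2$, formula (20) gives

$$\frac d{d\theta}g(m+\varrho e^{i\theta})=\varrho\operatorname{Im}\big(e^{-i\theta}\Phi(e^{i\theta})\big)=E(\theta)\prod_{j=1}^3\sin\frac{\theta-\theta_j}2,$$

where

$$E(\theta)=-8\varrho\operatorname{Re}\big[e^{i\Theta-i\theta/2}(f_2-\nu e^{-i\theta})\big].$$

The second derivative along the circle is nonnegative at each $\theta_j$, and $E(\theta+2\pi)=-E(\theta)$. Therefore

$$E(\theta_1)\ge0,\quad E(\theta_2)\le0,\quad E(\theta_3)\ge0,\quad E(\theta_1+2\pi)\le0.$$

So $E$ has a zero in each of $[\theta_1,\theta_2]$, $[\theta_2,\theta_3]$ and $[\theta_3,\theta_1+2\pi]$.

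Suppose that $z=\nu/f_2$ has modulus less than $1/3$. The derivative of $\arg(1-ze^{-i\theta})$ has modulus at most $|z|/(1-|z|)<1/2$. The argument of the bracket in $E$ is then strictly decreasing, and it drops by exactly $\pi$ when $\theta$ grows by $2\pi$. Thus consecutive zeros of $E$ are $2\pi$ apart. The zero in the middle interval must then equal both $\theta_2$ and $\theta_3$. This contradiction proves the claim.

The claim gives $\sigma\|\mu\|\le|q_1|+3|q_2|\le\frac{\sqrt{10}}2L$. Comparing the coefficients of $\omega^3$ and $\omega$ in (20) gives

$$\varrho|k_1|\le|\nu|+3|f_2|\le10|\nu|,\qquad\varrho|k_2|\le3|\nu|+|f_2|\le6|\nu|.$$

Hence $\|G\|\le16\varrho|q_2|\le8L\varrho$. On the two-dimensional space $\Pi$, the quadratic form of $H+\sigma\bar R^2I$ is therefore at most $L(\|m\|+8\varrho)$ on unit vectors. The Courant–Fischer theorem completes the proof. ∎

**Lemma 4.3.** *In the same situation, $\alpha_1+\sigma\bar R^2\ge-L(7.7\|m\|+10.8\varrho)$.*

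*Proof.* Let $x,y$ be two of the three points. Put $z=(x+y)/2$, $d=y-x$ and $u=d/\|d\|$. Since $z-m\perp d$, we have $z^Tu=\mu^Tu$. Define

$$B=H+T[z]+\tfrac\sigma2(\|x\|^2+\|y\|^2)I,\qquad N=B+2\sigma zz^T.$$

Direct expansion gives

$$Nd=\nabla g(y)-\nabla g(x)=0,\qquad M(x)+M(y)=2N+\sigma dd^T,$$

and, for $v\perp u$,

$$u^T(M(y)-M(x))v=\|d\|\big(T[u,u,v]+2\sigma z^Tv\big).$$

By (17),

$$v^TNv\ge2\sigma\Big(z^Tv+\frac{T[u,u,v]}{2\sigma}\Big)^2.$$

Write a unit vector as $w=v+\beta u$ with $v\perp u$, and put $\eta=T[u,u,v]/(2\sigma)-\beta\mu^Tu$. Lemma 4.2 gives

$$\sigma|\eta|\le\tfrac12L\big(\|v\|+\sqrt{10}\,|\beta|\big)\le\tfrac{\sqrt{11}}2L.$$

Since $w^TNw=v^TNv$, we obtain

$$w^TBw\ge2\sigma(z^Tw+\eta)^2-2\sigma(z^Tw)^2\ge-2\sqrt{11}\,L\|z\|.$$

Finally,

$$H+\sigma\bar R^2I=B-T[z]-2\sigma\mu^T(z-m)I,$$

where $\|z-m\|\le\varrho$ and $\|z\|\le\|m\|+\varrho$. Hence

$$\alpha_1+\sigma\bar R^2\ge-(2\sqrt{11}+1)L(\|m\|+\varrho)-\sqrt{10}\,L\varrho,$$

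which implies the assertion. ∎

*Proof of Theorem 1.5.* Suppose that three critical points satisfy $M\succeq0$. The two lemmas give

$$\alpha_2-\alpha_1\le L(8.7\|m\|+18.8\varrho)\le21L\bar R.$$

Lemma 4.2 also gives $\sigma\bar R^2\le-\alpha_2+\sqrt{65}\,L\bar R$, so

$$\bar R\le\sqrt{\max\{-\alpha_2,0\}/\sigma}+\sqrt{65}\,L/\sigma.$$

As $21\sqrt{65}<170$, these inequalities contradict (5). Condition (5) does not involve $c$, and it survives the replacement of $H$ by $H-\eta I$ for small $\eta\geq0$. Lemma 4.1 therefore gives the assertion about the local non-global minimizer.

For the converse, identify $\mathbb R^2$ with $\mathbb C$. Take $c=0$, $H=\operatorname{Diag}(\alpha_1,\alpha_2)$ and $T[u,v,w]=-L\operatorname{Re}(uvw)$, which has norm $L$. Put $g_0=-\alpha_1^2/(4\sigma)$. In polar coordinates,

$$g-g_0=\frac{(\sigma r^2+\alpha_1)^2}{4\sigma}+\frac{\alpha_2-\alpha_1}2r^2\sin^2\theta-\frac L6r^3\cos3\theta.$$

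The rays $\theta=\pm\pi/3$ and $\theta=\pi$ divide the plane into three sectors, and $g\ge g_0$ on these rays.

Let $r$ be the positive root of $\sigma r^2+\alpha_1=Lr/3$. Since $\alpha_1\le0$, we have

$$r\ge\frac L{3\sigma},\qquad r>\frac L{6\sigma}+\sqrt{|\alpha_1|/\sigma}.$$

At this radius and at the angles $0,\pm2\pi/3$, condition (6) gives

$$g-g_0\le r^2\Big(\frac{L^2}{36\sigma}+\frac38(\alpha_2-\alpha_1)-\frac{Lr}6\Big)\le r^2\Big(\frac38(\alpha_2-\alpha_1)-\frac{Lr}{12}\Big)<0.$$

So each sector has a local minimizer in its interior. Two of these minimizers have $\sin\theta\ne0$. Rotating either of them to $\theta=0$ strictly decreases $g$, so both are non-global. ∎

**Remark 2.** If $\alpha_1=\alpha_2<0$, the same example has three local minimizers for every $\sigma>0$. The simplicity of the least eigenvalue therefore cannot be dropped from Theorem 1.3 or Corollary 1.4.

## 5. Conclusions

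The uniqueness theorem for ($p$-RS) does not depend on the symmetry of $H$. With maximal solutions in place of global minimizers and monotone solutions in place of local ones, it holds for every affine map. For nonlinear maps the bound of two monotone solutions persists when the least eigenvalue is negative and simple and the nonlinearity is small in the sense of (2) and (3). For quartically regularized cubics, (5) identifies the required gap up to absolute constants when $\alpha_1\le0$.

Three questions are not settled here. We have no explicit value of $\varepsilon$ in Theorem 1.3. The constants in (5) and (6) are far apart. Finally, our theorems do not count solutions whose Jacobian has its spectrum in the right half-plane but an indefinite symmetric part.
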